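# Exponentially Convergent Stochastic Collocation for Bayesian Inference across Bifurcations of Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial surrogates lose their exponential accuracy when the forward model of a Bayesian inverse problem is discontinuous. We show that this accuracy can be recovered from one batch of uncoupled forward solves for a broad class of bifurcating models. The setting is a fixed number $n$ of parameters in a cube, a bounded prior density, and Gaussian noise. The model is assumed to satisfy local monic polynomial equations with analytic coefficients and to be continuous off an analytic set. We call a jump *free* if, in every output, the adjoining branches continue analytically across it without meeting. If there are no free jumps, then $Q$ sufficiently accurate solves on a grid give a posterior with Kullback-Leibler error at most $C\exp(-cQ^{1/n})$. This covers the genetic toggle switch, started from its low state, in its transition region. If free jumps are present, then $Q$ solves in $r$ batches give the error $C\exp(-c\,r\log(1+Q^{1/n}/r))$. Both exponents are optimal among all methods, up to a constant factor. The algorithm uses no information about the singularities, but the constants depend on the model.

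**AMS subject classifications:** 41A25, 41A63, 62F15, 65D15, 65P30

**Key words:** Inverse problems, Bayesian inference, stochastic collocation, bifurcation, discontinuous forward model, implicit approximation.

## 1 Introduction

Many physical and biological systems change state abruptly as their parameters vary. Measurements near such a transition are very sensitive to the parameters, and so are valuable for inference. They are also hard to use. Exploring a Bayesian posterior takes many evaluations of the forward model, and the surrogates that make this affordable rely on smoothness.

Polynomial chaos surrogates were applied to Bayesian inversion in [18]. Marzouk and Xiu [19] built them by stochastic collocation, from uncoupled solves that can be run before any data arrive. They showed that the posterior inherits the convergence rate of the forward approximation. Two of their examples mark the limits of the method. For a step function the rate is only algebraic. For a genetic toggle switch they left out the measurements near the transition, where a global expansion does not represent the model efficiently.

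Several remedies have been developed. They include multi-element expansions [24], iterated polynomial chaos [6], and adaptive searches for the discontinuity [3, 15], which can be highly accurate when it bounds a smooth star-shaped region [26]. In one dimension, a fixed grid can locate a kink to high order but cannot so locate a general jump [2], for which adaptive sampling is needed [20]. High algebraic orders for multivariate kinks are obtained in [1]. The recent analysis of polynomial chaos for bifurcation problems in [23] proves convergence to branches under nondegeneracy conditions that fail at the bifurcation itself.

An alternative is to represent the model implicitly. Algebraic, or Hermite-Padé, approximants are used in one variable to locate bifurcations and resolve branch points [7, 11]. In several variables, Marx et al. [17] recover a graph from its moments with a Christoffel-Darboux kernel. They prove algebraic rates for Lipschitz functions and for univariate functions of bounded variation. Henrion, Korda and Lasserre [16] fit an implicit model to samples. Their guarantee excludes a set whose measure is inversely proportional to the sample size. We know of no earlier theorem that gives an exponential rate from a fixed set of nodes for a general class of discontinuous multivariate models.

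This paper proves such a theorem. The starting point is that the two examples of [19] differ in kind. Values of a step function locate its jump only to within a grid cell. At a fold, the branch that disappears behaves like a square root, so its values at a distance determine where it ends. We turn this into an algorithm for the piecewise algebroid models of Section 2, whose singular sets may have crossings, corners and cusps. For $n$ parameters and $Q$ solves, each accurate to an exponentially small tolerance, the results are as follows.

- If the model has no free jumps (Definition 2.2), one batch of solves gives the posterior error $C\exp(-cQ^{1/n})$. No method has a better exponent, beyond a constant factor, even for analytic models.
- In general, $r$ successive batches give the error $C\exp(-c\Lambda)$, where
$$\Lambda=\Lambda(Q,r)=r\log\left(1+\frac{Q^{1/n}}{r}\right).\tag{1.1}$$
This exponent is optimal up to a constant factor, simultaneously for all $r$.
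- Free jumps do not occur for analytic Fredholm equations with a compact set of solutions of finite multiplicity, if the state is the almost everywhere unique minimizer of a recorded analytic functional. This includes the toggle switch and shocks of the inviscid Burgers equation.

The dimension is fixed throughout, and the constants depend on the model.

## 2 Formulation

Let $I=[-1,1]^n$, and let the parameter $Z\in I$ have a bounded prior density $\pi$. The forward model is $G:I\to\mathbb R^m$, and the data are $d=G(Z)+e$, where $e\sim N(0,\sigma^2\mathbb I)$ is independent of $Z$. The posterior density is
$$\pi^d(z)\propto\exp\left(-\frac{|d-G(z)|^2}{2\sigma^2}\right)\pi(z).\tag{2.1}$$
Replacing $G$ by a surrogate $\widetilde G$ defines $\widetilde\pi^d$. Some components of $G$ may be returned by the solver without being observed. They are then omitted from (2.1), and the upper bounds below are unaffected.

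**Definition 2.1.** The model $G$ is *piecewise algebroid* if every point of $I$ has a connected neighborhood $U\subset\mathbb R^n$ with the following property. There are a real analytic function $h\not\equiv0$ on $U$ and monic polynomials $F_i(z,y)$ in $y$, with real analytic coefficients on $U$, such that on $(U\cap I)\setminus\{h=0\}$ the map $G$ is continuous and
$$F_i(z,G_i(z))=0,\qquad i=1,\dots,m.$$

Neither $h$, nor the $F_i$, nor their degrees are known to the algorithm.

**Definition 2.2.** The model has a *free jump* at an interior point $z_0$ if both of the following hold.

1. Almost everywhere near $z_0$, each $G_i$ takes its value among finitely many functions that are analytic near $z_0$ and have pairwise distinct values at $z_0$.
2. There is no neighborhood of $z_0$ in which $G$ agrees almost everywhere with one analytic map.

The step function $H$ has a free jump at the origin. A continuous model has none. The discontinuous model equal to $-\sqrt z$ for $z\ge0$ and to $1$ for $z<0$ has none either. Stacking several models without free jumps into one vector gives a model without free jumps.

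A method with budget $(Q,r)$ performs at most $Q$ solves in at most $r$ batches. The nodes of a batch may depend only on earlier batches. Ordinary stochastic collocation has $r=1$.

## 3 Algorithm

The algorithm first recovers all branches of the model and then decides which branch is taken at each point.

### 3.1 Implicit polynomial expansions

Let $N=\lfloor(Q/2)^{1/n}\rfloor$ and fix a shift $s\in(0,1)^n$. The first batch is the tensor grid with coordinates $-1+2(j+s_i)/N$, $0\le j<N$. In every batch, the solver is assumed to return values $\widehat G(z)$ with
$$|\widehat G(z)-G(z)|\le4^{-N}.\tag{3.1}$$

The *elements of level $J$* are the $J^n$ equal closed cubes that partition $I$. When working in an element, we use affine coordinates that map it onto $I$. In these coordinates, let
$$\Omega=\{z\in\mathbb C^n:\max_j|z_j|<4\},\qquad \Big\|\sum_\alpha c_\alpha z^\alpha\Big\|^2=\sum_\alpha16^{|\alpha|}|c_\alpha|^2 .$$
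Let $\mathbb P_N$ be the real polynomials of degree at most $N$ in each variable, and let $T_N$ be Taylor truncation to these degrees. Parseval's identity and the Cauchy-Schwarz inequality give
$$\|T_Nf\|\le\|f\|\le\sup_\Omega|f|,\qquad \sup_I|f-T_Nf|\le C4^{-N}\|f\|,\qquad \sup_A|f|\le C_A\|f\|\tag{3.2}$$
for compact $A\subset\Omega$. If an element is subdivided by a factor of at least two, the polydiscs of its parts are relatively compact in its own polydisc.

For an element, a component $i$ and a degree $k$, consider
$$P(z,y)=y^k+\sum_{j<k}p_j(z)y^j,\qquad p_j\in\mathbb P_N,$$
and solve the linear least-squares problem
$$R_k=\min_P\Big\{\sum_{j<k}\|p_j\|^2+4^N\sum_{z}P\big(z,\widehat G_i(z)\big)^2\Big\}.\tag{3.3}$$
The last sum runs over the grid nodes in the element. For $k=1$ this is an ordinary polynomial surrogate. For $k>1$ it is a multivariate form of the approximants in [7, 11].

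**Step 1.** Choose $J,k\le N$ to minimize $J+k+\max R_k$, where the maximum is over components and elements of level $J$. Set $J_1=2J$.

**Step 2.** For each element of level $J_1$ and each $i$, let $P_i$ be the minimizer in (3.3) for the smallest $k\le N$ with $R_k\le N$. If there is no such $k$, set $P_i=y$. Let $\widetilde\Delta(z)$ be the product of the discriminants of $P_1,\dots,P_m$. A linear polynomial has discriminant one.

The *computed label* of a solved point $z$ in the element lists, for each $i$, the rank of the real root of $P_i(z,\cdot)$ nearest to $\widehat G_i(z)$. Real roots are ranked in increasing order. The rank is zero if there are none, and ties are broken by any fixed rule.

### 3.2 Location of jumps

**Step 3.** In each element of level $J_1$, flag the grid edges whose endpoints have different computed labels. Let $n_e$ be the total number of flagged edges, and put
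$$\ell=\lfloor N^n/n_e\rfloor,\qquad r'=\min(r-1,\ell).$$
In each of $r'$ further batches, solve at $b=\lfloor\ell/r'\rfloor$ equispaced interior points of every flagged segment, and retain a subsegment whose endpoints have different labels. Let $Y$ be the set of midpoints of the final segments. Let $\delta$ be the larger of $2^{-N}$ and their length in the original coordinates. If $n_e=0$, set $Y=\emptyset$ and $\delta=2^{-N}$.

At most $2N^n\le Q$ solves are used, and $2^{-N}\le\delta\le2/N$. When $r=1$, this step requires no solves.

**Step 4.** For an element whose level is a multiple of $J_1$, define
$$K(z)=\max\Big\{p(z)^2:\ p\in\mathbb P_N,\ \ \|p\|^2+\delta^{-2}\sum_{x}p(x)^2\le1\Big\},\tag{3.4}$$
where $x$ runs over the points of $Y$ in the element. Choose $J\le N$ to minimize $J+\max(\int_IK)^{-1}$, the maximum being over elements of level $JJ_1$. Set $J_2=2JJ_1$, and call the elements of level $J_2$ *cells*.

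The function $K$ is a regularized Christoffel-Darboux polynomial, computed by inverting one Gram matrix. Its use to describe a set through sample points follows [17].

### 3.3 The surrogate posterior

On each cell, define the *barrier polynomial*
$$B=K\widetilde\Delta^2,$$
where $\widetilde\Delta$ comes from the parent element of level $J_1$.

**Step 5.** Given $z$ in an open cell, find the smallest $j\in\{1,\dots,N\}$ for which $z$ and some grid node lie in the same connected component of $\{B>2^{-j}\}$ within the open cell. Take the computed label of the first such node. Let $\widetilde G_i(z)$ be the real root of $P_i(z,\cdot)$ with the rank given by that label. If any of these objects does not exist, set $\widetilde G(z)=0$.

Labels thus spread along paths on which $B$ stays as large as possible, as in seeded image segmentation [13]. The surrogate posterior $\widetilde\pi^d$ can now be evaluated for any data without further solves. For fixed $n$ and $m$, cylindrical algebraic decomposition [4] finds the components in a number of arithmetic operations that is polynomial in $Q$.

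## 4 Convergence study

Let $G$ be piecewise algebroid. Cover $I$ by finitely many neighborhoods from Definition 2.1, and let $\mathcal N$ be the union of the corresponding sets $\{h=0\}$. It has measure zero, and $G$ is bounded and continuous off it. By compactness there is a level $J_*\ge2$ such that, on every element of level at least $J_*$, one of the systems $h,F_1,\dots,F_m$ applies and is holomorphic near $\overline\Omega$.

For a given shift, the algorithm can request only countably many points over all budgets. For almost every shift, none of them lies in $\mathcal N$, and we consider only such shifts. Constants $C,c>0$, and the meaning of "large $N$", may depend on $G$. They do not depend on $Q$, $r$, the shift or the solver errors.

We use the following standard facts. In the first four, $f\not\equiv0$ is real analytic on a connected neighborhood of $I$, and $Z_f$ is its zero set in $I$.

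- **(F1)** If $Z_f\neq\emptyset$, then $|f|\ge c\operatorname{dist}(\cdot,Z_f)^C$ on $I$. This is the Łojasiewicz inequality [5].
- **(F2)** For $t\le1$, the set $Z_f$ is covered by $Ct^{1-n}$ balls of radius $t$. Indeed, it is an analytic image of a compact manifold of dimension less than $n$ [5]. With (F1), this gives $\operatorname{vol}\{z\in I:|f|\le t\}\le Ct^c$.
- **(F3)** In an open ball in $I$, the zero set is locally an analytic hypersurface outside a closed set of dimension at most $n-2$ [5]. The latter set does not disconnect the ball.
- **(F4)** The function $f$ has finitely many critical values on $I$ [22].
- **(F5)** Let $V$ be an irreducible complex analytic set, $O\subset V$ nonempty, open and relatively compact, and $A\subset V$ compact. There are $\theta>0$ and a compact $A'\subset V$ such that $\sup_A|f|\le(\sup_O|f|)^\theta$ for all holomorphic $f$ with $|f|\le1$ on $A'$. To see this, pull $f$ back to a resolution of $V$ [25], which is a connected manifold mapped properly onto $V$. Then apply Hadamard's three-circles theorem along finitely many chains of coordinate balls.
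- **(F6)** A monic polynomial with holomorphic coefficients on $\Omega$ is a product of irreducible monic factors. Their zero sets are the irreducible components of its zero set, and a product of distinct factors has a discriminant that is not identically zero [9].

The first lemma carries smallness from grid points on one branch to the whole analytic set containing that branch. Its first step is a version of stable extrapolation; compare [10].

**Lemma 4.1.** *Let $V$ be an irreducible analytic subset of dimension $l$ of a domain $\Omega'\subset\mathbb C^{l+1}$. Suppose it contains the graph of a function $\phi$ that is holomorphic near a closed polydisc $W\subset\mathbb C^l$ with real center. Let $A\subset V$ be compact and $a>0$. There are $C,c>0$ and a compact $A'\subset\Omega'$ with the following property.*

*Let $f$ be holomorphic on $\Omega'$ with $|f|\le1$ on $A'$, and let $2^{-N}\le\eta\le1$. Suppose that $|f(w,\phi(w))|\le\eta$ at the points in $W$ of a real tensor grid with gaps at most $a/N$. Then $|f|\le C\eta^c$ on $A$.*

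*Proof.* If $l=0$, then $V$ is a point and the claim is trivial. Otherwise, include the graph over $W$ in $A'$, so that $u(w)=f(w,\phi(w))$ is bounded by one on $W$. We may assume that the radii of $W$ are equal. Let $W'$ be the concentric polydisc whose radius $\rho$ is smaller by the factor $(8e)^{-l}$.

Put $M=\lfloor\beta\log(1/\eta)\rfloor$, where $\beta\le\rho/a$ and $\beta l\log(4e)\le1/2$. The case $M=0$ is absorbed in $C$. Divide the real diameter of each factor of $W'$ into $2M$ equal intervals. Since $\rho/M\ge a/N$, we can pick a grid value in every second interval. The chosen values satisfy $|x_i-x_j|\ge|i-j|\rho/M$. Their Lebesgue constant on the complex disc is therefore at most
$$\sum_{j=1}^M\frac{(2M)^{M-1}}{(j-1)!\,(M-j)!}\le(4e)^M.$$

The Taylor polynomial of $u$ of degree less than $M$ in each variable has error at most $C(8e)^{-lM}$ on $W'$. Bounding this polynomial by its values on the chosen tensor grid gives
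$$\sup_{W'}|u|\le C(4e)^{lM}\big((8e)^{-lM}+\eta\big)\le C\eta^c.$$
The graph over the interior of $W'$ is a complex manifold of dimension $l$ in $V$, so it contains an open subset of $V$. Now apply (F5). $\square$

We next show that the first batch determines all branches, including those that the solver never returns.

**Lemma 4.2.** *For large $N$ we have $J_1\le C$, and the following holds for each element of level $J_1$ and each $i$. There is a real monic polynomial $F_i$, determined by $G$ and the element, such that:*

1. *its coefficients are bounded and holomorphic on $\Omega$, and its discriminant is not identically zero;*
2. *$F_i(z,G_i(z))=0$ in the element, off $\mathcal N$;*
3. *$P_i$ and $F_i$ have the same degree, and their coefficients differ by at most $Ce^{-cN}$ on the element.*

*Proof.* Call a real monic polynomial with property 2 an *annihilator*. If an element has an annihilator of degree $k$ with bounded holomorphic coefficients on $\Omega$, then truncating its coefficients and using (3.1) and (3.2) gives
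$$R_k\le C+C4^NN^n16^{-N}\le C.\tag{4.1}$$
This applies at level $J_*$, with a common degree after multiplication by powers of $y$. The minimum in Step 1 is therefore bounded, and only finitely many pairs $(J,k)$ can be selected.

Suppose a pair is selected for arbitrarily large $N$. On each element of level $J$, the minimizers have coefficients of bounded norm and residuals at most $C2^{-N}$. By Montel's theorem, a subsequence converges locally uniformly on $\Omega$. The grids become dense and $G$ is continuous off $\mathcal N$, so the limit is an annihilator. Its coefficients are bounded on the polydiscs of level $2J$. Hence, for large $N$, every element of level $J_1$ has an annihilator with bounded holomorphic coefficients.

Factor this annihilator by (F6). The factors have bounded coefficients because their roots are bounded. On a dense open subset of the element, $G_i$ is continuous and the roots of the distinct factors are simple and different. There $G_i$ is locally an analytic root of a single factor. Let $F_i$ be the product of the distinct factors that occur in this way. This set of factors is invariant under conjugation. Thus $F_i$ is real and has properties 1 and 2.

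Let $k_0=\deg F_i$. By (4.1), for large $N$ the degree $k$ of $P_i$ is at most $k_0$. Its coefficients have norm at most $\sqrt N$, and
$$|P_i(z,G_i(z))|\le C\sqrt N\,2^{-N}$$
at the nodes. Every irreducible component of $\{F_i=0\}$ contains the complexification of a piece of the graph of $G_i$. We can therefore apply Lemma 4.1 to $P_i/(C\sqrt N)$ on each component.

Fix a closed complex ball in $\Omega$ on which the discriminant of $F_i$ does not vanish. For $z$ in this ball, we obtain $|P_i(z,y)|\le Ce^{-cN}$ at all $k_0$ roots $y$ of $F_i(z,\cdot)$. These roots are uniformly separated. If $k<k_0$, Lagrange interpolation would make every coefficient of the monic polynomial $P_i$ exponentially small, which is impossible. So $k=k_0$.

The same interpolation shows that the coefficients of $P_i-F_i$ are $O(e^{-cN})$ on the ball. They are $O(\sqrt N)$ on compact subsets of $\Omega$. Now (F5) with $V=\Omega$ gives property 3. $\square$

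Fix an element of level $J_1$, and let $\Delta$ be the product of the discriminants of the $F_i$ from Lemma 4.2. If $z\notin\mathcal N$ and $\Delta(z)\ne0$, the *true label* $\lambda(z)$ lists the ranks of the $G_i(z)$ among the real roots of the $F_i(z,\cdot)$.

Let $S$ be the set of interior points of the element at which $\Delta\neq0$ and which have no neighborhood where $\lambda$ is constant. Then $\lambda$ extends to a locally constant function on the complement of
$$\Gamma=S\cup\{\Delta=0\}\cup\partial I$$
in the element. Where $\Delta\ne0$, the real roots are distinct analytic functions. Consequently,
$$\text{every point of }S\text{ is a free jump.}\tag{4.2}$$

A *patch* is an analytic graph that cuts an open box in $\{\Delta\neq0\}$ into two parts with different constant true labels. After permuting coordinates, we write it as $z_n=\phi(z')$. Every patch lies in $S$.

**Lemma 4.3.** *There is $c_0\in(0,\log2)$ such that, with $\tau=e^{-c_0N}$, the following hold for large $N$.*

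*(a) We have $|\widetilde\Delta-\Delta|\le\tau$ on the element. Where $|\Delta|\ge\tau$, the polynomials $P_i$ and $F_i$ have equally many real roots, corresponding roots differ by at most $\tau^2$, and computed labels equal true labels.*

*(b) Every neighborhood of a point of $S$ contains a patch.*

*Proof.* (a) The first claim follows from Lemma 4.2. Where $|\Delta|\ge\tau$, the roots of $F_i$ are bounded and separated by at least $c\tau$. On circles of radius $\tau^2$ about them we have $|F_i|\ge\tau^{2\deg F_i}$, which exceeds $|P_i-F_i|$ if $c_0$ is small. By Rouché's theorem, each disc contains exactly one root of $P_i$. Discs about nonreal roots miss the real axis. In a disc about a real root, the root of $P_i$ is real by symmetry. The claim about labels follows from (3.1).

(b) Take a small ball about the point, on which $\Delta\neq0$ and one function $h$ from Definition 2.1 applies. The label is locally constant off $\{h=0\}$. If the ball contains no patch, the label is also constant across every hypersurface point of $\{h=0\}$. By (F3) it is then constant on the ball, which contradicts the definition of $S$. $\square$

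**Lemma 4.4.** *For large $N$:*

*(a) Every point of $Y$ in an element of level $J_1$ is within $C\delta^c$ of the set $\Gamma$ of that element.*

*(b) Given a compact subset of a patch, each of its intersections with a grid line in the $z_n$ direction is within $C\delta$ of a point of $Y$. Here the threshold on $N$ may depend on the compact set.*

*(c) $\delta\le Ce^{-c\Lambda}$.*

*Proof.* Consider a segment whose endpoints have different computed labels. If $|\Delta|\ge\tau$ at both endpoints, the labels are true, and so the segment meets $\Gamma$. Otherwise one endpoint is within $C\tau^c$ of $\Gamma$, by (F1). Since $\delta\ge2^{-N}$, this proves (a).

Near a compact subset of a patch, $|\Delta|$ is bounded below, so all computed labels are true. Each edge in the $z_n$ direction that crosses this subset is flagged, and every retained subsegment contains the crossing. This proves (b).

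The first paragraph also shows that every flagged edge lies within $C/N$ of $\Gamma$. Since $S\subset\mathcal N$, (F2) gives $n_e\le CN^{n-1}$. Hence $\ell\ge cQ^{1/n}$.

If $r=1$, then $\delta\le2/N\le Ce^{-\Lambda}$. Suppose $r\ge2$. The function $\psi(x,y)=x\log(1+y/x)$ is increasing in both arguments and homogeneous of degree one, and $\Lambda=\psi(r,Q^{1/n})\le Q^{1/n}$. Since
$$b+1\ge\max(2,\ell/r')\ge(1+\ell/r')^{1/2},$$
the final length is at most $e^{-\psi(r',\ell)/2}$. If $r'=r-1$, then $\psi(r',\ell)\ge\psi(r/2,cQ^{1/n})\ge c\Lambda$. If $r'=\ell$, then $\psi(r',\ell)=\ell\log2\ge c\Lambda$. Finally, $2^{-N}\le Ce^{-c\Lambda}$, which also covers $n_e=0$. $\square$

The next lemma shows that the barrier is small at every point where the label can change, including singular points of the interfaces. It also bounds the barrier below in terms of a fixed analytic function.

**Lemma 4.5.** *For large $N$ we have $J_2\le C$. For each cell there is a function $\omega\not\equiv0$, analytic near the cell and zero on its boundary, that depends only on $G$, $J_1$ and the cell. In the open cell,*
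$$\sqrt B\ge c|\omega|-C\tau,\qquad B\le C\tau^2\ \text{ on }\{|\Delta|\le\tau\},\qquad B\le C\delta^c\ \text{ on }S.\tag{4.3}$$

*Proof.* Fix one of the finitely many values of $J_1$. Call an element of level $JJ_1$, with $J\ge2$, *resolved* if some real function $h_1\not\equiv0$, holomorphic near its polydisc $\overline\Omega$, vanishes at the points of $S$ in its interior. For such an element, put
$$\omega_0=h_1\,\Delta\prod_{j=1}^n(1-z_j^2).$$
This function is holomorphic near $\overline\Omega$.

By Lemma 4.4(a), each point $x\in Y$ in this element is within $C\delta^c$ of a zero of $\omega_0$. (If the nearby point of $\Gamma$ is not in the open element, use the boundary instead.) So $|\omega_0(x)|\le C\delta^c$. There are at most $CN^n\le C\delta^{-n}$ such points. Hence a fixed integer $q$ satisfies $\delta^{-2}\sum_x\omega_0(x)^{2q}\le C$.

By (3.2) and $\delta\ge2^{-N}$, a fixed multiple of $T_N(\omega_0^q)$ is admissible in (3.4). Therefore
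$$\sqrt K\ge c|\omega_0|^q-C4^{-N}.\tag{4.4}$$
All elements of level $J_*J_1$ are resolved. By (4.4), the minimum in Step 4 is bounded, and so is $J_2$.

Suppose a value $J$ is selected in Step 4 for arbitrarily large $N$. On each element of level $JJ_1$ there are then admissible polynomials $p$ with $\max_I|p|\ge c$. A subsequence converges locally uniformly on $\Omega$ to a function $h_1\not\equiv0$. We have $|p|\le\delta\to0$ at the points of $Y$ in the element. By Lemma 4.4(b), $h_1$ vanishes on every patch in the open element, and by Lemma 4.3(b) it vanishes on $S$ there. After halving, we conclude that all cells are resolved for large $N$.

By (3.2), $K\le C$ on the cell. The first two bounds in (4.3) now follow from (4.4) and Lemma 4.3(a), with $\omega=\omega_0^q\Delta$.

For the third bound, consider the complex hypersurface $\{h_1=0\}$ in the polydisc of the cell. Near any of its points, a patch in the open cell complexifies to a connected complex manifold inside this hypersurface, and so inside one irreducible component. Only finitely many components meet the cell. Let $V_1,\dots,V_\nu$ be those that contain such a complexified piece, and fix one piece in each. Their union is closed and contains all patches in the open cell. By Lemma 4.3(b), it contains the part of $S$ in the open cell.

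Let $p$ be admissible in (3.4). It is bounded on compact subsets of $\Omega$ and Lipschitz on $I$, uniformly in $N$. By Lemma 4.4(b), $|p(z',\phi(z'))|\le C\delta$ at the grid points $z'$ of each fixed piece. Lemma 4.1 with $l=n-1$ gives $|p|\le C\delta^c$ on each $V_j\cap I$. Maximizing over $p$ completes the proof. $\square$

**Theorem 4.1.** *Let $G$ be piecewise algebroid. There are $C,c,Q_0>0$, depending only on $G$, such that for almost every shift, all $Q\ge Q_0$, all $r\ge1$, and all solver errors satisfying (3.1),*
$$\|G-\widetilde G\|_{L^2(I)}\le Ce^{-c\Lambda(Q,r)}.\tag{4.5}$$
*If $G$ has no free jumps, then for every $r$, and in particular for $r=1$,*
$$\|G-\widetilde G\|_{L^2(I)}\le Ce^{-cQ^{1/n}}.\tag{4.6}$$

*Proof.* If there are no free jumps, then $S$ is empty by (4.2), and we put $\eta=2^{-N}$. Otherwise put $\eta=\delta$. In both cases $2^{-N}\le\eta\le2/N$ and $\tau\le\eta^c$.

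Fix a cell, and let $t=\eta^\kappa$ with $\kappa>0$ small and fixed. By (4.3), for large $N$,
$$B>2t^3\ \text{ on }\{|\omega|>t\},\qquad B<t^3\ \text{ on }S\cup\{|\Delta|\le\tau\}.$$
Choose $j_0\in\{1,\dots,N\}$ with $t^3\le2^{-j_0}<2t^3$.

We claim that every connected component of $\{|\omega|>t\}$ in the cell contains a node. Since $\omega$ vanishes on the boundary of the cell, $|\omega|$ attains its maximum over the component at a critical point. By (F4), this maximum is at least a fixed $t_0>0$. Once $t<t_0/2$, the component contains a ball of fixed radius, and so contains a node for large $N$.

Now let $z\notin\mathcal N$ satisfy $|\omega(z)|>t$. By the claim, the search in Step 5 stops at some $j\le j_0$. The component of $\{B>2^{-j}\}$ that it finds avoids $S\cup\{|\Delta|\le\tau\}$. The true label is therefore constant on this component, and it equals the computed label of the chosen node. Lemma 4.3(a) gives $|\widetilde G(z)-G(z)|\le C\tau^2$.

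The remaining set $\{|\omega|\le t\}$ has volume at most $Ct^c$, by (F2). On it, $G$ and $\widetilde G$ are essentially bounded, uniformly in $N$, by Lemma 4.2. Summing over the boundedly many cells gives $\|G-\widetilde G\|_{L^2}\le C\eta^c$. This is (4.6) in the first case. In the second case, Lemma 4.4(c) gives (4.5). Since $\Lambda\le Q^{1/n}$, (4.6) also implies (4.5). $\square$

If the model is known to have no free jumps, Steps 3 and 4 may be skipped by setting $K=1$ and $J_2=J_1$. The proof then runs with $\omega=\Delta\prod_j(1-z_j^2)$ and needs only grid gaps of order $1/N$. Thus (4.6) also holds for tensor Gauss-Legendre and Clenshaw-Curtis nodes, provided they avoid the null set $\mathcal N$.

The passage from the forward error to the posterior is standard; compare [6, 19].

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\varepsilon_Q$ be the right side of (4.5), or of (4.6) if there are no free jumps. For every $d$ and $\sigma>0$, the Kullback-Leibler divergences satisfy*
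$$D(\widetilde\pi^d\|\pi^d)+D(\pi^d\|\widetilde\pi^d)\le C_{d,\sigma,\pi}\,\varepsilon_Q .$$
*For data drawn from the model,*
$$\mathbb E_d\,D(\pi^d\|\widetilde\pi^d)\le\frac{\|\pi\|_\infty\,\varepsilon_Q^2}{2\sigma^2}.$$

*Proof.* Let $\Psi=|d-G|^2/(2\sigma^2)$, and define $\widetilde\Psi$ likewise. The sum of the two divergences equals $\int(\widetilde\pi^d-\pi^d)(\Psi-\widetilde\Psi)\,dz$. Since $G$ and $\widetilde G$ are uniformly bounded, so are both densities, and $|\Psi-\widetilde\Psi|\le C|G-\widetilde G|$. This gives the first bound.

The divergence between the joint laws of $(Z,d)$ under $G$ and under $\widetilde G$ is $\mathbb E|G(Z)-\widetilde G(Z)|^2/(2\sigma^2)$. By the chain rule, it dominates the mean divergence between the posteriors. $\square$

Without free jumps, one batch of $O(\log^n(1/(\sigma\epsilon)))$ solves therefore makes the mean divergence at most $\epsilon^2$, as $\sigma\epsilon\to0$.

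Finally, we show that both exponents are optimal. The competing method may be randomized, may know the data in advance, receives exact model values, and may return any probability measure.

**Theorem 4.2.** *Let the prior be uniform, $m=1$, $d=1$ and $\sigma>0$. There is $C=C(n,\sigma)$ with the following property. Consider any method that returns a probability measure $\mu_{Q,r}$ for each budget $(Q,r)$ with $r\le Q$.*

*(a) There is a model $G(z)=H(z_n-\phi(z'))$, with $\phi$ analytic, such that almost surely, for all large $Q$ and all $r$,*
$$\|\mu_{Q,r}-\pi^d\|_{TV}\ge e^{-C\Lambda(Q,r)}.$$

*(b) There is an analytic model such that almost surely, for all large $Q$ and all $r$,*
$$\|\mu_{Q,r}-\pi^d\|_{TV}\ge e^{-CQ^{1/n}}.$$

*By Pinsker's inequality, bounds of the same form hold for both Kullback-Leibler divergences.*

*Proof.* Let $\Phi_\alpha$ be the tensor Legendre polynomials on $[-1,1]^l$, scaled to have maximum one. With independent $\xi_\alpha$ uniform on $[-1,1]$, put
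$$\phi_\xi=2^{-l-1}\sum_{\alpha\in\mathbb N_0^l}2^{-|\alpha|}\xi_\alpha\Phi_\alpha .$$
This function is analytic near the cube, and $|\phi_\xi|\le1/2$. Orthogonality gives
$$|\xi_\alpha-\xi'_\alpha|\le Ce^{CL}\|\phi_\xi-\phi_{\xi'}\|_{L^1},\qquad\alpha\in\{0,\dots,L-1\}^l.\tag{4.7}$$

We condition on all coefficients outside this index set and on the internal randomness of the method. It suffices to show that, for each $(Q,r)$, the asserted bound fails with probability at most $Q^{-3}$. The theorem then follows by summing over $r\le Q$ and applying the Borel-Cantelli lemma and Fubini's theorem.

(a) Take $l=n-1$, $L=\lceil\Lambda/\log2\rceil$ and $G_\xi=H(z_n-\phi_\xi(z'))$. There remain $M=L^{n-1}$ random coefficients.

The posterior has density $a_\xi(1+\gamma G_\xi)$ with respect to the prior, where $\gamma=e^{1/(2\sigma^2)}-1$ and $(1+\gamma)^{-1}\le a_\xi\le1$. On $\{z_n<-1/2\}$ this density equals $a_\xi$. So the distance between two posteriors controls $|a_\xi-a_{\xi'}|$, and therefore
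$$\|\phi_\xi-\phi_{\xi'}\|_{L^1}=\|G_\xi-G_{\xi'}\|_{L^1}\le C\|\pi^d_\xi-\pi^d_{\xi'}\|_{TV}.$$
By (4.7), any one output is $\epsilon$-accurate with probability at most $(Ce^{CL}\epsilon)^M$.

Each solve reveals on which side of a hyperplane in $\mathbb R^M$ the coefficient vector lies. Apart from null sets, a batch of $q$ solves therefore has at most
$$\sum_{i\le M}\binom qi\le\big(e(1+q/M)\big)^M$$
outcomes. By induction on the batches and concavity of the logarithm, the number $T$ of possible outputs satisfies
$$T\le\min\Big\{2^Q,\ \big(e(1+Q/(rM))\big)^{rM}\Big\}.$$

Let $x=Q^{1/n}/r$. If $x\ge1$, then $L\ge r$ and $Q/(rM)\le x^n$, so $\log T\le(n+2)M\Lambda$. If $x<1$, then $\Lambda\ge Q^{1/n}\log2$ and $L\ge Q^{1/n}$, so $\log T\le Q\log2\le M\Lambda$.

The method is thus $\epsilon$-accurate with probability at most $(Ce^{C\Lambda}\epsilon)^M$. Since $\Lambda\ge\log(1+Q^{1/n})$, this is at most $Q^{-3}$ when $\epsilon=e^{-C'\Lambda}$ with $C'$ large.

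(b) Take $l=n$, fix $\xi_0=0$, and put
$$G_\xi=1-\sigma\sqrt{-2\log\big((1+\phi_\xi)/2\big)}.$$
This model is analytic, and its posterior has density $1+\phi_\xi$ with respect to the prior. With $L=\lceil(Q+2)^{1/n}\rceil$, there remain $M=L^n-1>Q$ random coefficients.

Each solve reveals one linear functional of these coefficients. By induction on the solves, their conditional law is uniform on an affine section of $[-1,1]^M$ of dimension at least one. By (4.7), the coefficients for which the output is $\epsilon$-accurate form a set of diameter at most $\rho=Ce^{CL}\epsilon$.

Let $\rho<1$. With probability at least $1-M\sqrt\rho$, the coefficient vector is at distance at least $\sqrt\rho$ from the boundary of the cube, and then the section contains a ball of that radius. For any section containing such a ball, the conditional probability of success is at most $\sqrt\rho$. The total probability is at most $(M+1)\sqrt\rho$. This is at most $Q^{-3}$ when $\epsilon=e^{-C'Q^{1/n}}$ with $C'$ large. $\square$

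For models with free jumps, a bounded number of batches thus guarantees only an algebraic rate. The exponent $Q^{1/n}$ is attained exactly when $r$ is at least of order $Q^{1/n}$.

## 5 Examples

We now verify the assumptions of (4.6) for a general class of models and for two specific ones.

### 5.1 Equilibria selected by a minimum principle

Let $\mathcal U,\mathcal V$ be real Banach spaces and $\mathcal O\subset\mathbb R^n\times\mathcal U$ an open set. Let the operator $\mathcal L:\mathcal O\to\mathcal V$, the functional $E:\mathcal O\to\mathbb R$ and the observables $g:\mathcal O\to\mathbb R^{m-1}$ be analytic. Let $u(z)$ minimize $E(z,\cdot)$ among the solutions of $\mathcal L(z,u)=0$.

**Proposition 5.1.** *Assume that:*

*(i) the set of solutions $(z,u)$ with $z\in I$ is compact and projects onto $I$;*

*(ii) at each such solution, $D_u\mathcal L$ is Fredholm and $u$ is isolated among the complex solutions with the same $z$;*

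*(iii) the minimizer $u(z)$ is unique for almost every $z$.*

*Then $G(z)=\big(E(z,u(z)),\,g(z,u(z))\big)$ is piecewise algebroid and has no free jumps.*

*Proof.* Fix $z_0\in I$. By (i) and (ii) there are finitely many solutions at $z_0$, and all solutions for nearby $z\in I$ are close to them. Near each one, analytic Lyapunov-Schmidt reduction [8] gives finitely many analytic equations in finitely many unknowns. By (ii), the projection of their complex solution set to $z$ is a finite map. Each reduced unknown therefore satisfies a Weierstrass polynomial equation over $z$ [9], which we take real and without repeated factors. Let $h_0$ be the product of all the discriminants.

Combining the roots in all possible ways gives finitely many *candidates* $u_j(z)$, which include all solutions. Off $\{h_0=0\}$ they are distinct and locally holomorphic, and they are permuted by analytic continuation. For real $z$, whether a candidate is real is locally constant. For an analytic scalar function $f$, symmetric polynomials in the values $f(z,u_j(z))$ are bounded, so they extend holomorphically across $\{h_0=0\}$. Taking $\prod_j(y-f(z,u_j(z)))$ for each component $f$ of $(E,g)$ gives the polynomials required by Definition 2.1.

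For any such symmetric family of values, consider its highest elementary symmetric function that is not identically zero. Where this function and $h_0$ are nonzero, the number of nonzero members of the family is constant. Locally, each member then vanishes identically or nowhere.

Apply this to the sums of squares of the reduced equations at the candidates, and to the differences $E(z,u_i)-E(z,u_j)$. Let $h$ be the product of $h_0$ and the two resulting functions. Off $\{h=0\}$, the real solutions form analytic branches and the set of minimizing branches is locally constant. By (iii) this set has one member. So $u$ is analytic there, and $G$ is piecewise algebroid.

Suppose that $z_0$ is a free jump. The argument of Lemma 4.3(b) gives a nearby analytic hypersurface on whose two sides $G$ equals different maps $G^+$ and $G^-$. Both are analytic across it, and each component of $G^+-G^-$ vanishes identically or nowhere. Choose analytic coordinates in which the hypersurface is $\{z_n=0\}$ and $G=G^+$ for $z_n>0$. After moving to a generic point of the hypersurface, $h$ is a power of $z_n$ times a nonvanishing function.

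The candidates now branch only along $z_n=0$. Hence, for some smallest $q\ge1$,
$$u(z',t^q)=\chi(z',t)\qquad(t>0),$$
with $\chi$ analytic near $t=0$. By the identity theorem, for either sign of $t$, the state $\chi(z',t)$ is a real solution at which $(E,g)=G^+(z',t^q)$.

If $q$ were even, then $\chi(z',-t)$ would also be a minimizer. By (iii), $\chi$ would be even in $t$, which contradicts the minimality of $q$. So $q$ is odd, and a solution with $(E,g)=G^+$ also exists for $z_n<0$.

Minimality of $E$ now gives $G_1^-\le G_1^+$ for $z_n<0$. By symmetry, $G_1^+\le G_1^-$ for $z_n>0$. These two components agree on the hypersurface, and so agree identically. The continued solution is then a minimizer for $z_n<0$, and (iii) forces $G^+=G^-$. This is a contradiction. $\square$

No genericity of the bifurcations is required. Folds, cusps and more degenerate points of finite multiplicity are all covered.

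### 5.2 Burgers' equation

Consider $u_t+uu_x=0$ on the real line, with initial data $u_0(x,z)$ that are bounded and analytic on a neighborhood of $\mathbb R\times I$. A sensor is placed at $(x,t)$, with $t>0$. By the Lax-Oleinik formula [12], the entropy solution there is $(x-y)/t$, where $y$ minimizes
$$E(z,y)=\int_0^yu_0(y',z)\,dy'+\frac{(x-y)^2}{2t}.$$
The reading jumps at parameter values for which a shock crosses the sensor.

Take $\mathcal L=\partial_yE$. Boundedness of $u_0$ gives (i). It also shows that $\mathcal L(z,\cdot)\not\equiv0$, which gives (ii). Condition (iii) holds if the sensor lies on a shock only for a null set of parameters. In that case (4.6) applies, provided the solver returns the minimum of $E$ along with the reading. Several sensors are handled by stacking.

### 5.3 Genetic toggle switch

The model of [14], studied in [19], is
$$\dot u=\frac{\alpha_1}{1+v^\beta}-u,\qquad \dot v=\frac{\alpha_2}{1+(\kappa u)^\gamma}-v,\qquad \kappa=(1+[\mathrm{IPTG}]/K)^{-\eta}.$$
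In the notation of those papers, the six parameters $(\alpha_1,\alpha_2,\beta,\gamma,\eta,K)$ range over a compact box of positive values. We assume $\beta\ge1$. Steady states solve
$$\mathcal L(z,v)=v-\frac{\alpha_2}{1+\big(\kappa\alpha_1/(1+v^\beta)\big)^\gamma}=0.$$
This function is analytic for $v>0$. Uniformly over the box, it is negative for small $v$ and positive for large $v$. So (i) and (ii) hold.

Start the switch in the low state $(u,v)=(\alpha_1,0)$. The system is cooperative in the variables $(-u,v)$. In these variables the initial velocity is nonnegative, and the initial state lies below every steady state. The trajectory therefore increases to the steady state with the smallest $v$ [21]. This is the selection rule $E=v$, for which (iii) is automatic, and $E$ is the measured expression level itself.

The forward model jumps where the low state disappears in a fold, but by Proposition 5.1 no jump is free. Take any finite list of IPTG concentrations, including values in the transition region. Stacking the outputs and applying Corollary 4.1, one batch of solves gives
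$$D(\widetilde\pi^d\|\pi^d)\le C\exp(-cQ^{1/6}).$$
Different noise levels for different measurements are handled by rescaling the outputs.

## 6 Conclusions

For piecewise algebroid models in a fixed dimension, a discontinuity need not slow stochastic collocation. If there are no free jumps, one batch of uncoupled solves determines the branches and the places where they are exchanged. The posterior then converges with the same exponent $Q^{1/n}$ as for an analytic model. With free jumps, the optimal exponent for $r$ batches is of order $r\log(1+Q^{1/n}/r)$. One algorithm attains both rates without being told which case it faces.

The results are asymptotic for each model and require the solver accuracy (3.1). The constants cannot be uniform over the class, since a small feature can lie between the nodes of any given grid. We have not tested the algorithm numerically, and its weights were chosen to keep the proofs simple. Sparse versions for large $n$, and singularities of infinite order such as logarithms, remain open.

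## References

[1] A. Amir and D. Levin. High order approximation to non-smooth multivariate functions. arXiv:1604.02810, 2016.

[2] F. Aràndiga, A. Cohen, R. Donat, and N. Dyn. Interpolation and approximation of piecewise smooth functions. SIAM J. Numer. Anal., 43:41–57, 2005.

[3] R. Archibald, A. Gelb, R. Saxena, and D. Xiu. Discontinuity detection in multivariate space for stochastic simulations. J. Comput. Phys., 228:2676–2689, 2009.

[4] S. Basu, R. Pollack, and M.-F. Roy. Algorithms in Real Algebraic Geometry. Springer, 2nd edition, 2006.

[5] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS, 67:5–42, 1988.

[6] A. Birolleau, G. Poëtte, and D. Lucor. Adaptive Bayesian inference for discontinuous inverse problems, application to hyperbolic conservation laws. Commun. Comput. Phys., 16:1–34, 2014.

[7] J. P. Boyd. Chebyshev expansion on intervals with branch points with application to the root of Kepler's equation: a Chebyshev-Hermite-Padé method. J. Comput. Appl. Math., 223:693–702, 2009.

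[8] B. Buffoni and J. Toland. Analytic Theory of Global Bifurcation. Princeton University Press, 2003.

[9] E. M. Chirka. Complex Analytic Sets. Kluwer, 1989.

[10] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. Found. Comput. Math., 19:297–331, 2019.

[11] P. G. Drazin and Y. Tourigny. Numerical study of bifurcations by analytic continuation of a function defined by a power series. SIAM J. Appl. Math., 56:1–18, 1996.

[12] L. C. Evans. Partial Differential Equations. AMS, 2nd edition, 2010.

[13] A. X. Falcão, J. Stolfi, and R. A. Lotufo. The image foresting transform: theory, algorithms, and applications. IEEE Trans. Pattern Anal. Mach. Intell., 26:19–29, 2004.

[14] T. S. Gardner, C. R. Cantor, and J. J. Collins. Construction of a genetic toggle switch in Escherichia coli. Nature, 403:339–342, 2000.

[15] A. Gorodetsky and Y. Marzouk. Efficient localization of discontinuities in complex computational simulations. SIAM J. Sci. Comput., 36:A2584–A2610, 2014.

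[16] D. Henrion, M. Korda, and J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945, 2023.

[17] S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre. Semi-algebraic approximation using Christoffel-Darboux kernel. arXiv:1904.01833, 2019.

[18] Y. M. Marzouk, H. N. Najm, and L. A. Rahn. Stochastic spectral methods for efficient Bayesian solution of inverse problems. J. Comput. Phys., 224:560–586, 2007.

[19] Y. Marzouk and D. Xiu. A stochastic collocation approach to Bayesian inference in inverse problems. Commun. Comput. Phys., 6:826–847, 2009.

[20] L. Plaskota, G. W. Wasilkowski, and Y. Zhao. The power of adaption for approximating functions with singularities. Math. Comp., 77:2309–2338, 2008.

[21] H. L. Smith. Monotone Dynamical Systems. AMS, 1995.

[22] J. Souček and V. Souček. Morse-Sard theorem for real-analytic functions. Comment. Math. Univ. Carolinae, 13:45–51, 1972.

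[23] G. Venier, I. C. Gonnella, F. Pichi, and G. Rozza. Stochastic bifurcation analysis via polynomial chaos: consistency and convergence of branch-approximating solutions. arXiv:2605.31288, 2026.

[24] X. Wan and G. E. Karniadakis. An adaptive multi-element generalized polynomial chaos method for stochastic differential equations. J. Comput. Phys., 209:617–642, 2005.

[25] J. Włodarczyk. Resolution of singularities of analytic spaces. In Proceedings of Gökova Geometry-Topology Conference 2008, pages 31–63, 2009.

[26] G. Zhang, C. G. Webster, M. Gunzburger, and J. Burkardt. Hyperspherical sparse approximation techniques for high-dimensional discontinuity detection. SIAM Rev., 58:517–551, 2016.
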